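# K+1 items identify almost every Q-matrix in the DINA and DINO models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Q-matrix of a diagnostic classification model records which of $K$ attributes each of $J$ items requires. We study its identifiability in the DINA and DINO models when all other parameters are unknown and competing models have at most $K$ attributes. We assume that every item requires some attribute and discriminates positively, and that $K+1$ specified attribute profiles have positive probability. First, we give a combinatorial sufficient condition that contains those of Chen, Liu, Xu and Ying (2015) and Gu and Xu (2021). Second, we give a necessary and sufficient condition for tests that have no single-attribute items, no strictly nested items, and three disjoint groups of items on each of which the columns are incomparable. For such tests, the Q-matrix and the item parameters are identifiable exactly when the Q-matrix is identifiable in the absence of noise. Third, as $K\to\infty$, the proportion of matrices that are identifiable together with their item parameters tends to one, uniformly over $J\ge K+1$. For $K\ge2$, no matrix with $J\le K$ is identifiable.

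KEY WORDS: Boolean factorization, diagnostic classification models, identifiability, Q-matrix

## 1 Introduction

Diagnostic classification models explain a subject's answers to a test through a vector of binary attributes, such as skills or disorders. Two basic examples are the conjunctive DINA model (Junker and Sijtsma, 2001) and the disjunctive DINO model (Templin and Henson, 2006). In both, a binary $J\times K$ matrix $Q$ links the items to the attributes, and each item has a slipping and a guessing probability. Since the attributes are never observed, it is not evident that the responses determine $Q$.

The main theorem of Chen et al. (2015) shows that they do if all $2^K$ attribute profiles occur, $Q$ contains two identity submatrices, and each attribute is required by at least three items. Such a test has at least $2K+1$ items. At least $2K$ of them are *pure*, that is, they require a single attribute.

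This paper improves that theorem in three steps. We first give a more general sufficient condition, which needs no pure item and only $K+1$ profiles of positive probability. We then obtain a necessary and sufficient condition for the matrices that satisfy two structural assumptions, A3 and A4 below. Finally, we show that $K+1$ items suffice for a proportion of matrices tending to one as $K\to\infty$, whereas $K$ items never suffice. We also give an explicit identifiable family with $J=K+1$.

Several earlier works are closely related. Liu et al. (2013) identified $Q$ when the guessing probabilities are known. For a known $Q$, the other parameters were studied by Xu and Zhang (2016) and Gu and Xu (2019, 2020). Gu and Xu (2021) found the exact condition for identifying $Q$ together with all parameters, including every profile probability. It requires an identity submatrix and at least $K+\log_2K$ items. The closest work is Lin and Xu (2026). They characterize the identifiability of $Q$ in noiseless Boolean models and check it by a satisfiability algorithm. For the DINA model, their Theorem 7 gives sufficient conditions on two blocks of $Q$ that need no pure item. Identifiability without pure items is therefore due to them. What is added here is a general criterion, a proof that the noiseless criterion remains exact under unknown noise when A3 and A4 hold, and the sharp threshold $J=K+1$.

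Section 2 states the results, Section 3 gives two examples, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 The identifiability results

### 2.1 The DINA and DINO models

Write $[J]=\{1,\dots,J\}$. We identify column $k$ of $Q=(q_{jk})$ with the set of items $C_k=\{j:q_{jk}=1\}$. For $Y\subseteq[J]$, the submatrix with rows in $Y$ is $Q_Y$.

A subject has profile $\boldsymbol\alpha\in\{0,1\}^K$ with probability $p_{\boldsymbol\alpha}$. In the DINA model, the set of items that the subject is not capable of solving is

$$U(\boldsymbol\alpha)=\bigcup_{k:\,\alpha_k=0}C_k .$$

Given $\boldsymbol\alpha$, the binary responses $R_1,\dots,R_J$ are independent. The probability that $R_j=1$ is $g_j$ if $j\in U(\boldsymbol\alpha)$ and $c_j=1-s_j$ otherwise. Here $s_j$ and $g_j$ are the slipping and guessing probabilities.

Complementing all responses and attributes turns a DINO model into a DINA model with the same $Q$ and with $\mathbf s$ and $\mathbf g$ exchanged. This is the duality of Chen et al. (2015). We therefore state the results for the DINA model. They hold for the DINO model once the profiles in A1 below are replaced by $\mathbf 0,\mathbf e_1,\dots,\mathbf e_K$, where $\mathbf e_k$ is the $k$th unit vector.

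### 2.2 Concepts of identifiability

The true model is always assumed to satisfy the following conditions.

**A1** The profiles $\mathbf 1,\mathbf 1-\mathbf e_1,\dots,\mathbf 1-\mathbf e_K$ have positive probability.

**A2** $Q$ has no zero row, and $0\le g_j<c_j\le1$ for all $j$.

We write $\bar Q\sim Q$ if the two matrices agree up to the order of their columns.

**Definition 1** *A competitor is a DINA model $(\bar Q,\bar{\mathbf c},\bar{\mathbf g},\bar{\mathbf p})$ with at most $K$ attributes and $0\le\bar g_j\le\bar c_j\le1$ that has the same response distribution as the true model. The matrix $Q$ is identifiable if, for all parameters satisfying A1 and A2, every competitor has $\bar Q\sim Q$. If every competitor also has $\bar{\mathbf c}=\mathbf c$ and $\bar{\mathbf g}=\mathbf g$, then $(Q,\mathbf s,\mathbf g)$ is identifiable.*

A competitor need not satisfy any of our conditions. In particular, as in Lin and Xu (2026), $\bar{\mathbf p}$ may have zero entries. Requiring both $\mathbf p$ and $\bar{\mathbf p}$ to be strictly positive gives a weaker notion, which we call identifiability *among positive populations*.

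If $Q$ is identifiable, then $K$ is the smallest number of attributes that fits the response distribution. If $(Q,\mathbf s,\mathbf g)$ is identifiable, then so is the law of $U(\boldsymbol\alpha)$ (Appendix A). The responses depend on $\mathbf p$ only through this law.

**Definition 2** *A binary matrix $\bar Q$ generates $Q$ if every column of $Q$ is a union of columns of $\bar Q$. A matrix $Q$ with $K$ columns is rigid if every $\bar Q$ with at most $K$ columns that generates $Q$ satisfies $\bar Q\sim Q$.*

Rigidity expresses the identifiability of $Q$ in the model with no slipping or guessing, the problem characterized by Lin and Xu (2026). The identity matrix $I_K$ is rigid.

**Definition 3** *A set $H\subseteq[J]$ isolates attribute $k$ if it meets $C_k$ and meets $C_l\setminus C_k$ for every $l\ne k$. It is separating if it isolates every attribute.*

Thus $H$ is separating when the columns of $Q_H$ are nonzero and pairwise incomparable. Supersets of separating sets are separating. The rows of $I_K$ form a separating set, but $m$ suitably chosen items already do so if $\binom m{\lfloor m/2\rfloor}\ge K$. The next two conditions are assumed only where stated.

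**A3** There are three disjoint separating sets of items.

**A4** Every item requires at least two attributes, and no item requires a proper subset of the attributes required by another item.

Condition A4 allows repeated rows. It holds, for example, if all items require the same number $d\ge2$ of attributes.

The last definition is a combinatorial counterpart of a competitor. The sets $S$ and $G$ stand for the items whose slipping and guessing probabilities have been changed.

**Definition 4** *Let $\bar Q$ be a binary matrix with $J$ rows and at most $K$ columns, and let $S,G\subseteq[J]$. The triple $(\bar Q,S,G)$ is a rival of $Q$ if the following hold.*

*(R1) If $H$ isolates $k$ and $j\in C_k\setminus(H\cap S)$, then some column $\bar C$ of $\bar Q$ satisfies*
$$j\in\bar C\subseteq(C_k\setminus G)\cup(H\cap G)\cup\{j\}.$$

*(R2) If $H$ meets every column of $Q$ and $j\in S\setminus H$, then some column $\bar C$ of $\bar Q$ satisfies*
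$$j\in\bar C\subseteq(H\cap G)\cup\{j\}.$$

*A rival is trivial if $\bar Q\sim Q$ and $S=G=\emptyset$.*

### 2.3 Identifiability of the Q-matrix

We first recall the known result for matrices with an identity submatrix. It contains Theorems 3 and 4 of Chen et al. (2015).

**Theorem 1 (Theorem 1, Gu and Xu (2021))** *Under A2 and for strictly positive profile probabilities, $(Q,\mathbf s,\mathbf g,\mathbf p)$ is identifiable up to the labels of the attributes if and only if $Q$ contains $I_K$, the remaining rows form a matrix with distinct columns, and every attribute is required by at least three items.*

Our first result applies to any $Q$. Its hypothesis is a finite condition that involves no continuous parameter.

**Theorem 2** *Assume A1 and A2. For any competitor, let $S=\{j:\bar c_j\ne c_j\}$ and $G=\{j:\bar g_j\ne g_j\}$. Then $(\bar Q,S,G)$ is a rival. Consequently, $Q$ is identifiable if every rival has $\bar Q\sim Q$, and $(Q,\mathbf s,\mathbf g)$ is identifiable if every rival is trivial.*

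**Corollary 1** *Assume A1 and A2.*

*(i) Suppose that $[J]$ is the disjoint union of $Y$ and $B$, where $Q_Y$ is rigid and $B$ is separating. Then every rival has $\bar Q\sim Q$. If every attribute is also required by at least three items, then every rival is trivial.*

*(ii) If $Q$ satisfies the three conditions in Theorem 1, then every rival is trivial.*

The corollary relates Theorem 2 to earlier work. The theorem of Chen et al. (2015) is the case of (i) in which both blocks contain $I_K$. Part (ii) recovers the sufficiency half of Theorem 1 under the weaker population assumption A1. Two-block conditions without pure items are due to Lin and Xu (2026), and we claim no novelty for the form of (i).

Both parts need at least $K+\log_2K$ items, because a rigid block has at least $K$ rows and a block with distinct columns has at least $\log_2K$. The next theorem needs no rigid proper submatrix, and its condition is exact.

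**Theorem 3** *Under A1–A4, the following are equivalent:*

*(a) $Q$ is rigid;*

*(b) every rival of $Q$ is trivial;*

*(c) $(Q,\mathbf s,\mathbf g)$ is identifiable;*

*(d) $Q$ is identifiable.*

Under A3 and A4, any test for identifiability in the noiseless model therefore decides identifiability in the DINA model as well.

There is also an exact criterion among positive populations. For $Z\subseteq[J]$, call $C_k\cap Z$ *irreducible* if it is nonempty and is not a union of strictly smaller sets of the form $C_l\cap Z$. Let $\rho(Z)$ be the number of distinct irreducible sets.

**Theorem 4** *Under A2–A4, $Q$ is identifiable among positive populations if and only if*

$$\rho([J]\setminus W)+|W|>K\quad\text{for every nonempty }W\subseteq[J].\tag{1}$$

*In that case $(Q,\mathbf s,\mathbf g)$ is also identifiable among positive populations.*

Condition (1) says that deleting any $w\ge1$ items lowers the number of irreducible columns by less than $w$. It resembles the row-deletion condition of Anderson and Rubin (1956) in factor analysis.

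We now determine how many items a typical Q-matrix needs.

**Theorem 5** *Assume A1 and A2.*

*(i) Let $\pi_{J,K}$ be the proportion of $J\times K$ binary matrices without zero rows for which $(Q,\mathbf s,\mathbf g)$ is identifiable. Then*
$$\lim_{K\to\infty}\ \inf_{J\ge K+1}\pi_{J,K}=1 .$$

*(ii) If $K\ge2$ and $J\le K$, then no $Q$ is identifiable, even among positive populations.*

The exceptions in (i) are matrices. For each of the other matrices, identifiability holds at every parameter value allowed by A1 and A2. By comparison, the proportion of matrices that contain $I_K$ is at most $J/(2^K-1)$.

**Corollary 2** *Suppose that A1 and A2 hold and that $Q$ is identifiable. Let $\hat Q$ maximize the likelihood of $N$ independent subjects over all $J\times K$ binary matrices, all $0\le g_j\le c_j\le1$, and all probability vectors $\mathbf p$. Then there is $\gamma>0$, depending on the true model, such that $P(\hat Q\nsim Q)\le e^{-\gamma N}$ for all large $N$.*

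**Proof of Corollary 2.** The distributions produced by matrices $\bar Q\nsim Q$ form a compact set. This set does not contain the true distribution $P_0$, so it is at $\ell_1$ distance $\delta>0$ from $P_0$. Let $\hat P$ be the empirical distribution, $\tilde P$ the fitted one, and $D$ the Kullback–Leibler divergence. Since $D(\hat P\|\tilde P)\le D(\hat P\|P_0)$, Pinsker's inequality gives $\|\tilde P-P_0\|_1\le2\{2D(\hat P\|P_0)\}^{1/2}$. Hence $\hat Q\nsim Q$ implies $D(\hat P\|P_0)\ge\delta^2/8$. By the method of types (Cover and Thomas, 2006, Chapter 11), this event has probability at most $(N+1)^{2^J}e^{-N\delta^2/8}$. ■

**Remark 1** Splitting the items into three groups is familiar from arguments based on Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). There the Kruskal ranks of the groups must add up to more than twice the number of latent classes. The groups in A3 need only distinguish the $K$ columns, and each may have $O(\log K)$ items.

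## 3 Examples

**Example 1 (an identifiable test with $J=K+1$)** Let $J\ge39$ be a multiple of 3, and label the items by the residues modulo $J$. Put
$$\Delta=\{0,2,3,10,14,19\},\qquad C_k=k+\Delta\quad(k=1,\dots,J-1).$$
The 30 nonzero differences of $\Delta$ are distinct modulo $J$. So two attributes share at most one item, and two items share at most one attribute. Every item requires at least five attributes, which gives A4. Each column has two items in each residue class modulo 3, so these three classes are separating and A3 holds.

To check rigidity, let $\bar Q$ generate $Q$ with at most $K$ columns. Call a column of $\bar Q$ large if it has at least two items. A large column lies in at most one $C_k$. Let $F$ be the set of $k$ for which $C_k$ contains no large column. There are at least $K-|F|$ large columns, and each item of $F+\Delta$ must form a column by itself. Hence $|F+\Delta|\le|F|$. This forces $F+2=F+3$, so $F$ is empty or contains every residue. Since $0\notin F$, it is empty. Each $C_k$ therefore contains exactly one column of $\bar Q$ and equals it.

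By Theorem 3, $(Q,\mathbf s,\mathbf g)$ is identifiable. For instance, 39 items identify a model with 38 attributes, whereas the conditions of Chen et al. (2015) require at least 77 items.

**Example 2 (rigidity alone is not sufficient)** Let $C_1=\{1,5\}$, $C_2=\{2,5\}$ and $C_3=\{3,4,5\}$. This matrix contains $I_3$, so it is rigid by Proposition 1 below. Take $\mathbf s=\mathbf 0$ and $\mathbf g=(0,0,\frac12,\frac12,0)$. Let $24p_{\boldsymbol\alpha}$ equal 1 if $\alpha_3=1$, equal 8 if $\boldsymbol\alpha=(1,1,0)$, and equal 4 otherwise.

If $R_5=1$, all responses equal one. A response pattern with $R_5=0$ has probability $2/24$ if $R_1=R_2=1$ or $R_3=R_4=1$, and probability $1/24$ otherwise. Exchanging items $(1,2)$ with $(3,4)$ preserves this distribution but changes the set of columns. Thus $Q$ is not identifiable, and A3 and A4 cannot both be removed from Theorem 3.

## 4 Concluding remarks

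Under A1–A4, unknown slipping and guessing probabilities do not affect whether the Q-matrix is identifiable. For a proportion of matrices tending to one, identifiability begins at exactly $K+1$ items.

We have not characterized identifiability for every $Q$. The hypothesis of Theorem 2 is necessary under A3 and A4, but we do not claim that it is necessary in general. Example 2 shows that a general criterion must involve more than rigidity. The exponent in Corollary 2 is not explicit, and the sample size needed by tests with close to $K+1$ items remains to be studied.

## A Some technical constructions

Let $\nu_U=P(U(\boldsymbol\alpha)=U)$. It vanishes unless $U$ is a union of columns of $Q$. By conditional independence, for every $\mathbf x\in\mathbb R^J$,

$$E\prod_{i=1}^J(R_i-x_i)=\sum_U\nu_U\prod_{i\in U}(g_i-x_i)\prod_{i\notin U}(c_i-x_i).\tag{2}$$

A competitor satisfies the same identity with its own parameters. Choosing $\mathbf x$ so that terms vanish is the T-matrix translation technique of Liu et al. (2013) and Chen et al. (2015, Proposition 3).

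Fix $V\subseteq[J]$, and take $x_i=c_i$ on $V$ and $x_i=g_i$ elsewhere. Then (2) equals $\pm\nu_V\prod_i(c_i-g_i)$. So $(\mathbf c,\mathbf g)$ and the response distribution determine the law of $U(\boldsymbol\alpha)$. In the same way, for any $Z\subseteq[J]$, the parameters of the items in $Z$ and the response distribution determine the law of $U(\boldsymbol\alpha)\cap Z$.

By A1, $\nu_\emptyset>0$ and $\nu_{C_k}>0$ for all $k$. Together with A2, this gives $g_i<ER_i<c_i$. Any competitor has $\bar g_i\le ER_i\le\bar c_i$. Hence

$$\bar g_i<c_i\quad\text{and}\quad g_i<\bar c_i\qquad\text{for all }i.\tag{3}$$

## B Proof of Theorems

We use three propositions, which are proved in Appendix C.

**Proposition 1** *If $Q_Y$ is rigid, then $Y$ is separating and $Q$ is rigid.*

**Proposition 2** *Assume A3 and A4. Let $(\bar Q,S,G)$ be a rival, and put $W=S\cup G$ and $Z=[J]\setminus W$. Then there is a family $\mathcal F$ of at most $K-|W|$ columns of $\bar Q$ such that every $C_k\cap Z$ is a union of sets $\bar C\cap Z$ with $\bar C\in\mathcal F$.*

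**Proposition 3** *A $(K+1)\times K$ matrix with independent Bernoulli$(1/2)$ entries is rigid with probability tending to one as $K\to\infty$.*

**Proof of Theorem 2.** Let $j\in M\subseteq[J]$, and suppose that no column of $\bar Q$ satisfies $j\in\bar C\subseteq M$. Then every union of columns of $\bar Q$ either omits $j$ or contains an item outside $M$. The competitor's version of (2) therefore vanishes whenever

$$x_j=\bar c_j,\qquad x_i=\bar g_i\quad(i\notin M).\tag{4}$$

For each of (R1) and (R2), it is thus enough to find $\mathbf x$ satisfying (4) for which (2) is nonzero under the true model.

*Property (R1).* Let $M=(C_k\setminus G)\cup(H\cap G)\cup\{j\}$. Complete (4) by setting
$$x_i=c_i\quad\big(i\in(M\cap C_k)\setminus\{j\}\big),\qquad x_i=g_i\quad(i\in M\setminus C_k).$$

Every $i\in H\setminus C_k$ has $x_i=g_i$, because either $i\in M\setminus C_k$, or $i\notin G$ and $x_i=\bar g_i=g_i$. Each $C_l$ with $l\ne k$ meets $H\setminus C_k$. So only $U=\emptyset$ and $U=C_k$ can contribute to (2).

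Next take $i\in H\cap C_k$. Then $i\in M$, so $x_i=c_i$ if $i\ne j$. If $i=j$, then $j\notin S$ by hypothesis, and again $x_i=c_i$. Hence the term $U=\emptyset$ vanishes.

Consider the term $U=C_k$. For $i\notin C_k$, the factor is $c_i-g_i$ or $c_i-\bar g_i$. For $i\in C_k\cap M$, it is $g_i-c_i$ or $g_j-\bar c_j$. These factors are nonzero by A2 and (3). For $i\in C_k\setminus M$ we have $i\in G$, so the factor $g_i-\bar g_i$ is nonzero too. Since $\nu_{C_k}>0$, the sum (2) is nonzero.

*Property (R2).* Let $M=(H\cap G)\cup\{j\}$, and complete (4) by setting $x_i=g_i$ on $M\setminus\{j\}$. Since $j\notin H$, we have $x_i=g_i$ for all $i\in H$. As $H$ meets every column, only $U=\emptyset$ contributes. Its factor at $j$ is $c_j-\bar c_j\ne0$, and its other factors are positive by A2 and (3). Since $\nu_\emptyset>0$, the sum (2) is nonzero. ■

**Proof of Corollary 1.** (i) Apply (R1) with $H=B$ and $j\in C_k\cap Y$. The resulting column contains $j$, and its intersection with $Y$ lies in $C_k$. So $\bar Q_Y$ generates $Q_Y$. By rigidity, the columns of $\bar Q$ can be labelled $\bar C_1,\dots,\bar C_K$ so that $\bar C_k\cap Y=C_k\cap Y$. By Proposition 1, $Y$ is separating. In particular, $|C_k|\ge2$.

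Let $i,j\in C_k$ be distinct, and apply (R1) with $H=(B\setminus C_k)\cup\{i\}$. The resulting column meets $Y$ only inside $C_k$, so it is $\bar C_k$. Therefore

$$C_k\subseteq\bar C_k,\qquad C_k\cap G\subseteq\{i,j\}\quad\text{for all distinct }i,j\in C_k.\tag{5}$$

Now use $H=(Y\setminus C_k)\cup\{i\}$. This gives a column $\bar C_l$ with $\bar C_l\cap B\subseteq C_k$. Since $C_l\subseteq\bar C_l$ and $B$ is separating, $l=k$. Hence $\bar C_k=C_k$.

If all $|C_k|\ge3$, then (5) gives $C_k\cap G=\emptyset$ for every $k$, so $G=\emptyset$. For $j\in S$, property (R2) with $H=[J]\setminus\{j\}$ would then make $\{j\}$ a column of $\bar Q\sim Q$. This is impossible, so $S=\emptyset$.

(ii) We use the idea of ordering the columns from Gu and Xu (2021). Let items $1,\dots,K$ form $I_K$, let $B$ consist of the other items, and order the attributes so that $|C_k\cap B|$ is nondecreasing. Then $C_l\cap B\not\subseteq C_k$ for $l>k$. So for distinct $i,j\in C_k$, the set
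$$H=\{1,\dots,k-1\}\cup(B\setminus C_k)\cup\{i\}$$
isolates $k$ and omits $j$. Taking $j=k$ in (R1) gives a column $\bar C_k$ whose largest element in $\{1,\dots,K\}$ is $k$. These $K$ columns are distinct, so they are all the columns of $\bar Q$.

Suppose inductively that none of $1,\dots,k-1$ is in $G$. For any distinct $i,j\in C_k$, the column given by (R1) contains no element of $\{1,\dots,K\}\setminus\{k\}$, so it is $\bar C_k$. Thus (5) holds for $k$, and $|C_k|\ge3$ gives $C_k\cap G=\emptyset$. By induction, $G=\emptyset$. The inclusion in (R1) now gives $\bar C_k\subseteq C_k$, so $\bar Q\sim Q$. Finally, $S=\emptyset$ as in (i). ■

**Proof of Theorem 3.** Assume (a), and apply Proposition 2 to a rival. The sets $\bar C\cap Z$ for $\bar C\in\mathcal F$, together with the singletons $\{j\}$ for $j\in W$, form a matrix with at most $K$ columns that generates $Q$. By rigidity, they are the columns of $Q$. By A3, no column of $Q$ is a singleton, so $W=\emptyset$. Then $\mathcal F$ consists of the $K$ columns of $Q$, and $\bar Q\sim Q$. This proves (b).

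Theorem 2 shows that (b) implies (c), and (c) clearly implies (d).

Suppose that (a) fails, and let $\bar Q\nsim Q$ generate $Q$ with at most $K$ columns. Every $U(\boldsymbol\alpha)$ is a union of columns of $\bar Q$. So some $\bar{\mathbf p}$ reproduces the law of $U(\boldsymbol\alpha)$, and $(\bar Q,\mathbf c,\mathbf g,\bar{\mathbf p})$ is a competitor. Thus (d) fails. ■

**Proof of Theorem 4.** *Sufficiency.* Take a competitor with $\bar{\mathbf p}$ strictly positive. Let $W$, $Z$ and $\mathcal F$ be given by Theorem 2 and Proposition 2. The item parameters agree on $Z$, so by Appendix A the two models give the same law to $U\cap Z$. Since $\bar{\mathbf p}$ is positive, every $\bar C\cap Z$ has positive probability under this law. It is therefore a union of sets $C_l\cap Z$.

An irreducible $C_k\cap Z$ is a union of sets $\bar C\cap Z$ with $\bar C\in\mathcal F$, so it must equal one of them. Hence $\rho(Z)\le K-|W|$, and (1) forces $W=\emptyset$. By A3, the $K$ columns of $Q$ are distinct and irreducible. They all belong to $\mathcal F$, so $\bar Q\sim Q$.

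*Necessity.* Suppose that (1) fails for $W$, and put $Z=[J]\setminus W$. Let the columns of $\bar Q$ be the irreducible sets $C_k\cap Z$ and the singletons of $W$. There are at most $K$ of them, and $\bar Q\nsim Q$ because $Q$ has no singleton column.

Take a true model with $\mathbf p$ positive and $0<g_j<c_j<1$. The random set
$$\bar U=(U(\boldsymbol\alpha)\cap Z)\cup\{j\in W:R_j=0\}$$
has as its support exactly the unions of columns of $\bar Q$. Its law therefore comes from a positive $\bar{\mathbf p}$. Given $\bar U$, the responses are independent, with the original parameters on $Z$ and with $\bar g_j=0$, $\bar c_j=1$ on $W$. This defines a competitor. ■

**Proof of Theorem 5.** (i) Choose the rows independently and uniformly among the nonzero vectors. The events below involve only the first $\min(J,2K+1)$ rows. Treating the entries of these rows as independent Bernoulli$(1/2)$ variables changes probabilities by at most $(2K+1)2^{-K}$.

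By Propositions 3 and 1, with probability tending to one the first $K+1$ rows form a rigid matrix, and then $Q$ is rigid. For $K\ge2$, a fixed set of $m$ items fails to be separating with probability at most $K^2(3/4)^m$.

If $K+1\le J\le2K$, then A3 or A4 fails with probability at most
$$3K^2(3/4)^{\lfloor K/3\rfloor}+4K^2(3/4)^K+2K(K+1)2^{-K},$$
which tends to zero. Theorem 3 then applies.

If $J\ge2K+1$, then with probability tending to one the items $K+2,\dots,2K+1$ form a separating set that contains at least three items of every column. Corollary 1(i) with $Y=\{1,\dots,K+1\}$ and Theorem 2 then apply. None of these bounds depends on $J$.

(ii) Let $Q_0$ be $I_J$ followed by $K-J$ zero columns. With $\mathbf s=\mathbf g=\mathbf 0$ and a suitable positive $\mathbf p$, it produces any strictly positive response distribution. Every matrix produces such a distribution when $\mathbf p$ is positive and $0<g_j<c_j<1$. So each $Q\nsim Q_0$ shares a response distribution with $Q_0$, and neither matrix is identifiable among positive populations. The all-ones matrix is such a $Q$ when $K\ge2$, which also settles the case of $Q_0$. ■

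## C Proof of Propositions

**Proof of Proposition 1.** A zero column of $Q_Y$ could be dropped, and the remaining columns would still generate $Q_Y$. If $\emptyset\ne C_l\cap Y\subseteq C_k\cap Y$ with $l\ne k$, then replacing $C_k\cap Y$ by $(C_k\setminus C_l)\cap Y$ gives a generating matrix with fewer ones. Both contradict rigidity, so $Y$ is separating.

Let $\bar Q$ generate $Q$ with at most $K$ columns. Then $\bar Q_Y$ generates $Q_Y$, so we may label the columns so that $\bar C_k\cap Y=C_k\cap Y$. Since $Y$ is separating, only $\bar C_k$ can lie in $C_k$. Hence $\bar C_k=C_k$. ■

**Proof of Proposition 2.** Enlarge the three separating sets to a partition $B_1,B_2,B_3$ of $[J]$. For an item $j$, put
$$E_j=\bigcap_{k:\,j\in C_k}C_k .$$
By A4, $E_j$ is the set of items whose row equals row $j$.

Each $B_t\setminus E_j$ meets every column. Indeed, suppose that $C_k\cap B_t\subseteq E_j$. By A4, item $j$ requires some attribute $l\ne k$. Then $C_k\cap B_t\subseteq C_l$, although $B_t$ is separating.

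*Step 1: selecting columns.* We regard the columns of $\bar Q$ as sets and ignore repetitions. For every $t$, $k$ and $z\in C_k\cap Z$, apply (R1) with $H=(B_t\setminus C_k)\cup\{z\}$ and select a column with

$$z\in\bar C\subseteq(C_k\setminus G)\cup\big((G\cap B_t)\setminus C_k\big).\tag{6}$$

Let $\mathcal F_t$ be the family selected for $t$. By (6), every $C_k\cap Z$ is a union of sets $\bar C\cap Z$ with $\bar C\in\mathcal F_t$. It remains to show that $|\mathcal F_t|\le K-|W|$ for some $t$. Note that each $\bar C\in\mathcal F_t$ meets $Z$ and satisfies $\bar C\cap G\subseteq B_t$.

For every $j\in S$ and each of the two $t$ with $j\notin B_t$, apply (R2) with $H=B_t\setminus E_j$ and select a column with

$$j\in\bar C\subseteq\big((G\cap B_t)\setminus E_j\big)\cup\{j\}.\tag{7}$$

For every $j\in G\setminus S$, each $t$ with $j\notin B_t$ and each $k$ with $j\in C_k$, apply (R1) with $H=B_t$ and select a column with

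$$j\in\bar C\subseteq(C_k\setminus G)\cup(G\cap B_t)\cup\{j\}.\tag{8}$$

We say that $j$ *claims* the columns selected for it in (7) or (8). Every item of $W$ claims at least one column.

*Step 2: three facts about claims.*

(F1) *A claimed column belongs to at most one $\mathcal F_t$.* If the claimant is in $S$, the column lies in $W$ by (7), so it belongs to none. Otherwise the claimant $j$ is in $G$, and the column can belong to $\mathcal F_t$ only if $j\in B_t$.

(F2) *A column has at most two claimants. If it has two, it belongs to no $\mathcal F_t$.* For any claimant $j$, the set $(\bar C\cap G)\setminus\{j\}$ lies in a single block that does not contain $j$. So any two claimants in $G$ lie in different blocks. There cannot be three claimants in $G$, since two of them would lie in one block. If a claimant $j$ is outside $G$, then (7) puts all other items of $\bar C$ in a single $G\cap B_t$, so there is at most one other claimant. Finally, if there are two claimants, then either one is in $S$, or both are in $G$ and lie in different blocks. In both cases $\bar C$ belongs to no $\mathcal F_t$.

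(F3) *If $j$ claims only one column $\bar C$, then $\bar C$ has no other claimant and belongs to no $\mathcal F_t$.* If $j\in S$, then (7) for both values of $t$ gives $\bar C=\{j\}$, and the assertion follows. If $j\in G\setminus S$, then (8) for both $t$ and all $k$ with $j\in C_k$ gives
$$\bar C\subseteq(E_j\setminus G)\cup\{j\}.$$
Another claimant $i$ would lie in $S\cap E_j$. By (7), the columns it claims contain no other item of $E_i=E_j$, which contradicts $j\in\bar C$. If $\bar C$ had been selected in (6) for some $z$ and $k$, then $z\in E_j$ and so $j\in C_k\cap G$. But the column in (6) avoids $C_k\cap G$.

*Step 3: counting.* Give each column of $\bar Q$ the weight
$$w(\bar C)=1-\tfrac13\,\big|\{t:\bar C\in\mathcal F_t\}\big|\ge0,$$
and divide this weight equally among its claimants, if there are any. By (F1) and (F2), an item receives at least $1/2$ from each column it claims. By (F3), an item that claims only one column receives 1. Every item of $W$ thus receives at least 1, and
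$$|W|\le\sum_{\bar C}w(\bar C)\le K-\tfrac13\big(|\mathcal F_1|+|\mathcal F_2|+|\mathcal F_3|\big).$$
The smallest of the three families has at most $K-|W|$ members. ■

**Proof of Proposition 3.** A *rectangle* is a nonempty submatrix all of whose entries are one. Bounding the size of a cover by the areas of its rectangles is a standard method; see Pourmoradnasseri and Theis (2017) for covers of random matrices. We need uniqueness of the smallest cover, and we prove it directly.

Put $n=K+1$ and $L=\lceil3\log_2n\rceil$. With probability tending to one, the following properties hold.

(P1) For any $t\le L$ rows and any pattern in $\{0,1\}^t$, the number of columns showing that pattern is within $n^{2/3}$ of $2^{-t}n$. The same holds with rows and columns exchanged.

(P2) There is no $L\times L$ rectangle.

(P3) Take any $a\ge\sqrt n$ disjoint sets of one or two rows, and any $b\ge\sqrt n$ disjoint sets of one or two columns. Then at least $ab/32$ of the $ab$ submatrices they determine are rectangles.

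For (P1), Hoeffding's inequality bounds each failure probability by $2e^{-n^{1/3}}$ for large $n$, and there are $e^{O(\log^2n)}$ choices. For (P2), the failure probability is at most $n^{2L}2^{-L^2}\le n^{-L}$. In (P3), the submatrices are independent, and each is a rectangle with probability at least $1/16$. For given $a$ and $b$, Hoeffding's inequality and a union bound give failure probability at most $n^{2(a+b)}e^{-ab/512}$. The sum over $a$ and $b$ tends to zero, because $ab\ge(a+b)\sqrt n/2$.

Assume (P1)–(P3) and let $n$ be large. All error terms below are uniform over the covers considered. Let $\bar Q$ generate $Q$ with at most $K$ columns. The nonempty sets
$$\bar C\times\{k:\bar C\subseteq C_k\}$$
are at most $K$ rectangles that cover all ones of $Q$. Call one of them *horizontal* if it has at most two rows, *vertical* if it has at least three rows and at most two columns, and *thick* otherwise. Enlarge each horizontal rectangle as far as possible while keeping its row set. Enlarge each vertical rectangle as far as possible while keeping its column set.

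*Step 1: areas.* By (P1), a horizontal or vertical rectangle has at most $(\frac12+o(1))n$ entries. By (P2), the shorter side $t$ of a thick rectangle satisfies $3\le t<L$. Its area is therefore at most $t(2^{-t}n+n^{2/3})\le(\frac38+o(1))n$.

Suppose that two horizontal rectangles have row sets $I$ and $I'$ with a common row $i$. Then the first has at most $(\frac38+o(1))n$ entries outside the second. Indeed, if $I'\subseteq I$, all its entries in row $i$ lie in the second. Otherwise (P1) shows that at most $(2^{-|I|-1}+o(1))n$ of its entries in row $i$ lie outside the second. Its other row, present when $|I|=2$, contributes at most $(\frac14+o(1))n$ entries. The same bound holds for two vertical rectangles with a common column.

*Step 2: nearly all rectangles have the same orientation.* Choose a maximal family $\mathcal H$ of horizontal rectangles with disjoint row sets, and a maximal family $\mathcal V$ of vertical rectangles with disjoint column sets. Let $a=|\mathcal H|$ and $b=|\mathcal V|$, and let $\omega$ be the number of entries covered by both families.

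By Step 1 and maximality, each remaining rectangle covers at most $(\frac38+o(1))n$ further entries. The matrix has $(\frac12+o(1))n^2$ ones, so
$$\frac{n^2}2\le\frac n2(a+b)-\omega+\frac{3n}8(n-a-b)+o(n^2).$$
It follows that $n-a-b=o(n)$ and $\omega=o(n^2)$.

If $a,b\ge\sqrt n$, apply (P3) to the row sets of $\mathcal H$ and the column sets of $\mathcal V$. Because of the enlargement, each rectangle counted in (P3) is covered by both families. Hence $\omega\ge ab/32$. In all cases, then, $\min(a,b)=o(n)$ and $\max(a,b)=n-o(n)$.

*Step 3: the case $b=n-o(n)$.* The column sets in $\mathcal V$ are disjoint, so at most $K-b=o(n)$ of them have two elements. Let $F$ be the set of columns $k$ for which no vertical rectangle has column set $\{k\}$, and put $v=|F|$. Then $v=o(n)$. Each of the other $K-v$ columns has a rectangle of its own, so at most $v$ rectangles meet the columns in $F$.

Among the vertical rectangles with two columns in $F$, choose a maximal family with disjoint column sets. It has at most $v/2$ members. Every other rectangle covers at most $(\frac38+o(1))n$ further entries in the columns of $F$:

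- a horizontal rectangle covers at most $2v=o(n)$;
- a vertical rectangle with exactly one column in $F$ has a second column outside $F$, so it covers at most $(\frac14+o(1))n$;
- thick rectangles, and the other vertical rectangles with two columns in $F$, are bounded by Step 1.

The number of covered entries in the columns of $F$ is therefore at most
$$\Big(\frac38+o(1)\Big)nv+\frac n8\cdot\frac v2=\Big(\frac7{16}+o(1)\Big)nv .$$
These columns contain $(\frac12+o(1))nv$ ones, so $v=0$.

Thus the cover has exactly $K$ rectangles, with column sets $\{1\},\dots,\{K\}$. The enlargement did not change these column sets. Each $C_k$ therefore contains exactly one column of $\bar Q$ and equals it. Hence $\bar Q\sim Q$.

*Step 4: the case $a=n-o(n)$.* Let $F$ be the set of rows $i$ for which no horizontal rectangle has row set $\{i\}$. As before, $|F|=o(n)$, and at most $K-(n-|F|)<|F|$ rectangles meet the rows in $F$. The count in Step 3, with rows and columns exchanged, gives $F=\emptyset$. This requires $n>K$ rectangles, so the case cannot occur. ■
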